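# Support of the KKT multipliers for antilocal kernels and random equality data, applied to complete Lyapunov functions

Claude

*Autonomous unpublished manuscript*

**Keywords** Differential inequality constraints, Strict complementarity, Unique continuation, Complete Lyapunov function, Chain-recurrent set

**MSC2020** 37M22, 37B35, 90C34; 35B60, 46E22

**Abstract**

Kernel collocation for a minimum norm problem with differential equality and inequality constraints marks the points at which the inequality has a nonzero multiplier. For the Lyapunov inequality, these points have been used to approximate the chain-recurrent set. We ask what they converge to. We treat Wendland kernels in even dimensions whose support radius exceeds the diameter of the domain, and Matérn kernels of non-integer Sobolev order. The equality data are changed at random, by an arbitrarily small amount, on one ball. For every operator with polynomial coefficients, the marked points then almost surely approach every regular point of the contact set of the limit. For a polynomial ODE whose equilibria in the closed domain are interior and nondegenerate, they almost surely converge in the Hausdorff metric to the zero set of the orbital derivative, and so miss no limit set of an orbit in the domain. Examples show that the randomization cannot be omitted, and that non-recurrent points can be marked for every sufficiently large support radius.

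## 1 Introduction

Let $H$ be a Hilbert space of functions on $\Omega\subset\mathbb R^d$ with reproducing kernel $K$, let $L$ be a linear differential operator, and let $\Gamma\subset\Omega$. Giesl, Hafstein, Suhr and Wendland [11] study the problem

$$
\begin{cases}\text{minimize}&\|v\|_H\\ \text{subject to}&Lv=r\ \text{ on }\Gamma,\\ &Lv\le b\ \text{ on }\Omega\setminus\Gamma.\end{cases}\tag{1}
$$

Imposing the constraints only on finite sets $X^n_\Gamma\subset\Gamma$ and $X^n_\Omega\subset\Omega\setminus\Gamma$ gives a quadratic program with solution

$$
v_n(x)=\sum_i\beta_i^n\,(\delta_{x_i^n}\circ L)^yK(x,y),\tag{2}
$$

where the superscript indicates action on $y$. They prove that $v_n$ converges strongly to the solution $v$ of (1). The coefficients at the points of $X^n_\Omega$ are, up to a negative factor, the Karush–Kuhn–Tucker (KKT) multipliers. We call

$$
S_n=\{x_i^n\in X^n_\Omega:\beta_i^n<0\}\quad\text{and}\quad Z=\{x\in\overline\Omega\setminus\Gamma:Lv(x)=b(x)\}
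$$

the *marked set* and the *contact set*.

When $Lv=\nabla v\cdot f$ and $b=0$, the marked set is used in [11] as a fast approximation of the chain-recurrent set of $\dot x=f(x)$. One half of this test is justified there: a collocation point outside $Z$ is eventually unmarked [11, Proposition 3.3]. We ask about the other half. *What is the limit of $S_n$, and can the test miss recurrence?*

A constraint can hold with equality and still have multiplier zero. In finite dimensions this is excluded by almost every linear perturbation of the objective [17, 5]. Generic results for the fractional obstacle problem vary the obstacle [2]. Here we want to keep the objective, which produces the form (2). We also cannot vary $b$: raising it allows $v$ to increase along solutions, and lowering it on a periodic orbit makes (1) infeasible. The data $r$, however, are at the user's disposal.

We show that it suffices to randomize $r$ on one small ball in $\Gamma$, however far that ball is from $Z$. Let the kernel be a Wendland function in even dimension with support radius larger than $\operatorname{diam}\Omega$, or a Matérn kernel of non-integer Sobolev order. Let the coefficients of $L$ be polynomials, or be smooth and, on the ball, constant and not all zero. Then, almost surely, the multipliers near each regular point of $Z$ have total mass bounded away from zero (Theorem 2.10).

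For the Lyapunov inequality with interior, nondegenerate equilibria we obtain $S_n\to Z$, without any hyperbolicity assumption. Moreover, the mass tends to infinity near every equilibrium or periodic orbit in $\Omega$ that is isolated in $Z$ (Theorem 3.2). On the other hand, $Z$ can contain non-recurrent points for all large support radii (Theorem 3.4 and Section 4.2). So the completeness of $v$ suggested by the experiments in [11] does not hold in general.

The convergence results of [9, 11, 19], and the rates for discretized semi-infinite programs in [18], concern the minimizers. They give no lower bound for $S_n$. Our proof rests on antilocality, which goes back to Riesz [15], see also [14], and on the duality between unique continuation and Runge approximation for nonlocal operators [4, 7]. A version of antilocality for constant coefficient operators applied to Riesz potentials is due to Ilmavirta and Mönkkönen [12]. We extend it to polynomial coefficients. We then deduce that changing the data on a ball imitates, up to a small error and a solution of $Lu=0$, any linear perturbation of the objective.

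Section 2 contains the general theorem and Section 3 the application to dynamical systems. Two examples follow in Section 4, and Section 5 lists the cases that remain open.

## 2 Minimization problem

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain and let $\Gamma\subset\Omega$ be compact and nonempty. Let $L=\sum_{|\alpha|\le m}c_\alpha\partial^\alpha$ with $c_\alpha\in C^\infty(\mathbb R^d)$. A point is *regular* if some $c_\alpha$ is nonzero there.

Let $\sigma>d/2+m+1$, and let $\Phi_1$ be a real, even function whose Fourier transform is comparable to $(1+|\xi|^2)^{-\sigma}$. For a *radius* $R>0$ put $\Phi=\Phi_1(\cdot/R)$. The kernel $K(x,y)=\Phi(x-y)$ on $\Omega$ generates $H=H^\sigma(\Omega)$ with an equivalent norm [20, Chapter 10]. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for this norm and its inner product. The map $L\colon H\to C^1(\overline\Omega)$ is bounded.

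We fix $r_0,b\in C(\overline\Omega)$ with $r_0<b$ on $\Gamma$, and assume that some $V_0\in H$ satisfies the constraints of (1) with $r=r_0$. Sections 2.2 and 2.3 also use the following assumptions.

**Assumption 2.1** *One of the following holds.*

- *(K1) The dimension $d$ is even, $R>\operatorname{diam}\Omega$, and $\Phi_1(x)=\psi_{l,k}(|x|)$ is the Wendland function with $l=d/2+k+1$. Here $\sigma=k+(d+1)/2$.*
- *(K2) $\Phi_1=G_\sigma$ and $\sigma\notin\mathbb N$, where $G_s$ is the Matérn kernel with Fourier transform $(1+|\xi|^2)^{-s}$. Here $d$ and $R$ are arbitrary.*

**Assumption 2.2** *The set $\Gamma$ contains an open ball $D$, and one of the following holds.*

- *(L1) All $c_\alpha$ are polynomials.*
- *(L2) On $D$, the $c_\alpha$ are constant and not all zero.*

For a ball $D\subset\Gamma$, let $H_D$ be the closure of $C_c^\infty(D)$ in $H$. We consider data $r=r_0+L\varphi$ with $\varphi\in H_D$. Since $L\varphi=0$ outside $D$, the function $V_0+\varphi$ is feasible. Also $r<b$ on $\partial\Gamma$, so $Z$ is compact.

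**Definition 2.3** *Let $e_1,e_2,\ldots\in C_c^\infty(D)$ span a dense subspace of $H_D$. Let $\zeta_j$ be independent real random variables with Lebesgue densities such that $\sum_j|\zeta_j|\|e_j\|<\infty$ almost surely. By* random data *we mean $r=r_0+L\varphi$ with $\varphi=\sum_j\zeta_je_j$.*

Taking the $\zeta_j$ uniform on short intervals makes $r-r_0$ smooth and as small as we like.

### 2.1 Discretized version

A sequence of collocation sets is *admissible* if the sets consist of distinct regular points, and the fill distances of $X^n_\Gamma$ in $\Gamma$ and of $X^n_\Omega$ in $\Omega\setminus\Gamma$ tend to zero. All sequences below are admissible. We use the following result.

**Proposition 2.4** ([11, Propositions 2.3, 2.4 and Theorem 2.5]) *The discretized problem has a unique solution $v_n$. It has the form (2), and $v_n\to v$ in $H$. For $x_i^n\in X_\Omega^n$ one has $\beta_i^n\le0$, and $\beta_i^n=0$ if $Lv_n(x_i^n)<b(x_i^n)$.*

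Define the measure
$$\mu_n=\sum_{x_i^n\in X_\Omega^n}|\beta_i^n|\,\delta_{x_i^n},$$
whose support is $S_n$. By (2) and Proposition 2.4,

$$
\langle v_n,w-v_n\rangle=\int(b-Lw)\,d\mu_n\qquad\text{for all }w\in H\text{ with }Lw=r\text{ on }\Gamma.\tag{3}
$$

For $E\subset\mathbb R^d\setminus\Gamma$, let $v^E$ solve the *relaxed problem*, in which the inequality in (1) is imposed only on $\overline\Omega\setminus(\Gamma\cup E)$.

**Lemma 2.5** *Every neighborhood of $Z$ contains $S_n$ for all large $n$. If $v\ne v^E$, then $\liminf_n\mu_n(E)>0$. If in addition $E\cap Z=\emptyset$, then $\mu_n(E)\to\infty$.*

PROOF: We have $Lv_n=b$ on $S_n$, and $Lv_n\to Lv$ uniformly. Since $Lv<b$ on $\partial\Gamma$, every accumulation point of the sets $S_n$ lies in $Z$. This proves the first claim.

Let $w$ be feasible for the relaxed problem. By (3),
$$
\langle v_n,w-v_n\rangle\ge-\mu_n(E)\max_{S_n}(Lw-b)_+,
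$$
where a maximum over the empty set is $0$. The maximum is bounded in $n$. If $E\cap Z=\emptyset$, then $Lw\le b$ on $Z$, and the maximum tends to zero by the first claim.

Hence, if either remaining conclusion fails, the right-hand side tends to zero along a subsequence. Then $\langle v,w-v\rangle\ge0$ for all such $w$. As $v$ is feasible for the relaxed problem, this gives $v=v^E$. $\square$

### 2.2 Unique continuation and approximation

**Proposition 2.6** *Let Assumptions 2.1 and 2.2 hold. If $w\in H$ is orthogonal to $H_D$ and $Lw=0$ on $D$, then $Lw=0$ on $\overline\Omega$.*

PROOF: After rescaling we may take $R=1$. For $j\in\mathbb N_0$ put
$$
g_j=|x|^{2j+1},\quad Q=\Delta\quad\text{in case (K1)},\qquad g_j=G_{\sigma+j},\quad Q=1-\Delta\quad\text{in case (K2)}.
$$
Let $\mathcal E$ be the space of distributions supported in $\overline\Omega\setminus D$. Let $\mathcal A$ be the set of distributions $\pi+g_j*\eta$, where $j\in\mathbb N_0$, $\eta\in\mathcal E$ and $\pi$ is a polynomial. In case (K2) we require $\pi=0$.

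*Step 1: $\mathcal A$ is a vector space, invariant under differential operators with polynomial coefficients.* There are nonzero constants $a_j,a_j'$ with
$$
g_j=a_j\,Qg_{j+1},\qquad x_ig_j=a_j'\,\partial_ig_{j+1}.\tag{4}
$$
This follows by differentiation in case (K1), and by Fourier transformation in case (K2). The first identity allows us to raise $j$, so $\mathcal A$ is a vector space. It is clearly invariant under differentiation. Invariance under multiplication by $x_i$ follows from
$$
x_i(g_j*\eta)=(x_ig_j)*\eta+g_j*(x_i\eta)=a_j'\,g_{j+1}*\partial_i\eta+g_j*(x_i\eta).
$$

*Step 2: if $\pi+g_j*\eta\in\mathcal A$ vanishes on $D$, then $\eta=0$ and $\pi=0$.* This is classical antilocality. We include the moment arguments, compare [15] and [6]. Fix $x\in D$, and note that $x\notin\operatorname{supp}\eta$.

In case (K1), we have $\Delta|y|^a=a(a+d-2)|y|^{a-2}$ for $y\ne0$. The factor is nonzero for all odd $a$, because $d$ is even. Applying $\Delta^N$ with $N\ge N_0$, where $\Delta^{N_0}\pi=0$, shows that $\eta$ annihilates
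$$
y\mapsto|x-y|^{2j+1-2N_0}\,p(|x-y|^{-2})
$$
for every polynomial $p$. Polynomials are dense in $C^\infty$ of any compact interval in $(0,\infty)$. Hence $\eta$ annihilates $y\mapsto e^{-|x-y|^2}$.

In case (K2), let $h_t$ be the heat kernel and put $I_s=\int_0^\infty t^{s-1}e^{-t}h_t\,dt$. The integral converges in $C^\infty(\mathbb R^d\setminus\{0\})$ for every real $s$, and it is a positive multiple of $G_s$ for $s>0$. Integration by parts gives $QI_s=(s-1)I_{s-1}$ away from the origin. Take $s=\sigma+j$, which is not an integer, apply $Q^N$ and substitute $\tau=1/t$. We find that all moments $\int_0^\infty\tau^Nk(\tau)\,d\tau$, $N\in\mathbb N_0$, of
$$
k(\tau)=\tau^{-s-1}e^{-1/\tau}(h_{1/\tau}*\eta)(x)
$$
vanish. The function $k$ is bounded, and it decays exponentially since $x\notin\operatorname{supp}\eta$. Its Fourier transform is therefore analytic in a strip and vanishes to infinite order at $0$. Thus $k=0$.

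In both cases the convolution of $\eta$ with a fixed Gaussian vanishes on $D$. It is real-analytic, so it vanishes everywhere. Fourier transformation gives $\eta=0$, and then $\pi=0$.

*Step 3: conclusion.* The formula $\nu(u)=\langle w,u|_\Omega\rangle$ defines $\nu\in H^{-\sigma}(\mathbb R^d)$. We have $\nu\in\mathcal E$ because $w\perp H_D$. The reproducing property gives $w=\Phi*\nu$ on $\Omega$. We claim that
$$
w=\pi+g_j*q(Q)\nu\quad\text{on }\Omega\tag{5}
$$
for some $j$ and polynomials $\pi$ and $q\neq0$. In case (K2) take $j=0$, $\pi=0$ and $q=1$.

In case (K1), $\Phi$ is a polynomial in $|x|$ on a ball containing $\overline\Omega-\overline\Omega$. Its even terms produce $\pi$. Its odd terms are multiples of the $g_j$, and (4) combines them as in (5). There is at least one odd term, since otherwise $H$ would be finite-dimensional. So $q\ne0$.

Under (L1), Step 1 shows that $Lw$ is the restriction of an element of $\mathcal A$. This element vanishes on $D$, so it is zero by Step 2.

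Under (L2), let $L_0\neq0$ be the constant coefficient operator that agrees with $L$ on $D$. Step 2 gives $L_0q(Q)\nu=0$. The continuous function $\hat\nu$ then vanishes outside the zero set of a nonzero polynomial. Hence $\nu=0$ and $w=0$. $\square$

Define the closed subspaces
$$
H_0=\{w\in H:Lw=0\text{ on }\overline\Omega\}\ \subset\ H_\Gamma=\{w\in H:Lw=0\text{ on }\Gamma\},
$$
and let $\Pi$ be the orthogonal projection onto $H_\Gamma$.

**Corollary 2.7** *Under Assumptions 2.1 and 2.2, the space $\Pi(\operatorname{span}\{e_j\})+H_0$ is dense in $H_\Gamma$.*

PROOF: Let $w\in H_\Gamma$ be orthogonal to this space. Then $\langle w,e_j\rangle=\langle w,\Pi e_j\rangle=0$ for all $j$. Proposition 2.6 gives $w\in H_0$, so $w=0$. $\square$

**Remark 2.8** The corollary needs a condition on the kernel. Let $L$ be the identity and $\Phi=G_\sigma$ with $\sigma\in\mathbb N$. For $w\in H_\Gamma$, the distribution $\nu$ equals $(1-\Delta)^\sigma w$ in $\Omega$, so it vanishes on $D$. Thus $\Pi H_D=\{0\}$, and the randomization has no effect on $v$ outside $D$.

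### 2.3 Convergence

The next proposition replaces the comparison principle, which is not available for (1). It shows that suitable quantities depend strictly monotonically on the data along one fixed direction.

**Proposition 2.9** *Let Assumptions 2.1 and 2.2 hold and let the data be random. Fix $E\subset\mathbb R^d\setminus\Gamma$ and $z\in H$ with $Lz=0$ on $\overline\Omega\setminus E$. Let $F\colon H\to\mathbb R$ be a Lipschitz function such that*
$$
F(w+u)=F(w)\quad\text{and}\quad F(w+tz)\ge F(w)+t
$$
*for all $w\in H$, $u\in H_D+H_0$ and $t\ge0$. Then $F(v^E)\ne0$ almost surely.*

PROOF: *Step 1: reduction to a fixed convex set.* Let $C$ be the feasible set of the relaxed problem with data $r_0$. It is nonempty, closed and convex. Let $P$ be the metric projection onto $C$, which is $1$-Lipschitz. The feasible set for the data $r_0+L\varphi$ is $C+\varphi$. Hence $v^E=\varphi+P(-\varphi)$, and
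$$
g(\varphi):=F(v^E)=F(P(-\varphi)).
$$
Since $C\subset V_0+H_\Gamma$, we have $P(y+u)=P(y)$ whenever $u\perp H_\Gamma$. If $Lu=0$ on $\overline\Omega\setminus E$, then $C+u=C$, and so $P(y+u)=P(y)+u$.

*Step 2: a monotone direction.* We have $z\in H_\Gamma$. Put $\delta=1/(2\operatorname{Lip}F)$. By Corollary 2.7 there are $e=\sum_{j\le J}a_je_j$ and $u\in H_0$ with
$$\|z+u+\Pi e\|\le\delta.$$
Let $\varphi\in H_D$ and $t\ge0$. By Step 1, the point $P(-\varphi-te)=P(-\varphi-t\Pi e)$ lies within distance $t\delta$ of
$$
P(-\varphi+t(z+u))=P(-\varphi)+t(z+u).
$$
Therefore
$$
g(\varphi+te)\ge g(\varphi)+t/2\qquad\text{for all }\varphi\in H_D,\ t\ge0.\tag{6}
$$

*Step 3: the exceptional set.* Condition on $(\zeta_j)_{j>J}$. The set of $(\zeta_1,\ldots,\zeta_J)$ with $g(\varphi)=0$ is closed. By (6), the vector $(a_1,\ldots,a_J)$ is nonzero, and every line parallel to it meets this set at most once. The set is therefore Lebesgue null. As $(\zeta_1,\ldots,\zeta_J)$ has a density and is independent of the other variables, the claim follows. $\square$

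We write $S_n\to Z$ for Hausdorff convergence: for every $\varepsilon>0$ and all large $n$, each of the two sets lies in the $\varepsilon$-neighborhood of the other. A ball is *rational* if its center and radius are.

**Theorem 2.10** *Let Assumptions 2.1 and 2.2 hold and let the data be random. Then, almost surely, the following holds for all admissible sequences of collocation sets. For every open set $U\subset\mathbb R^d$ containing a regular point of $L$ that lies in $Z$,*
$$
\liminf_{n\to\infty}\mu_n(U)>0.
$$
*In particular, $S_n\to Z$ if such points are dense in $Z$.*

PROOF: *Step 1.* Consider all pairs of open rational balls $B'\subset B$ such that $B\cap\Gamma=\emptyset$, $B'\cap\overline\Omega\neq\emptyset$, and some $z\in C_c^\infty(B)$ satisfies $Lz\ge1$ on $B'$. For each pair, Proposition 2.9 applies with $E=B$ and
$$
F(w)=\sup_{B'\cap\overline\Omega}(Lw-b).
$$
There are countably many pairs. So, almost surely, $F(v^B)\ne0$ for all of them. This event does not involve the collocation points.

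*Step 2.* Fix data in this event, and let $x\in Z\cap U$ be regular, say $c_\alpha(x)\ne0$. Choose a rational ball $B$ with $x\in B\subset U\setminus\Gamma$. Take $z\in C_c^\infty(B)$ equal to $2(y-x)^\alpha/(\alpha!\,c_\alpha(x))$ for $y$ near $x$. Then $Lz(x)=2$, so $x\in B'$ for a pair $B'\subset B$ as in Step 1.

As $v$ is feasible and $x\in Z$, we have $F(v)=0$. Hence $v\ne v^B$, and Lemma 2.5 gives $\liminf_n\mu_n(B)>0$.

*Step 3.* Suppose the regular points are dense in $Z$. Cover $Z$ by finitely many open balls of diameter less than $\varepsilon$ that meet $Z$. By Step 2, each of them meets $S_n$ for all large $n$. The other inclusion is in Lemma 2.5. $\square$

## 3 Complete Lyapunov functions

Consider $\dot x=f(x)$ with $f\in C^\infty(\mathbb R^d,\mathbb R^d)$ and local flow $\phi_t$. Let $\mathcal I$ be the largest invariant subset of $\overline\Omega$, and let $\mathcal R$ be the chain-recurrent set of the flow on $\mathcal I$. A *candidate* is a function $w\in C^1(\overline\Omega)$ with $\dot w=\nabla w\cdot f\le0$. As in the discussion of the test in [11], we call a candidate *complete* if $\dot w$ vanishes exactly on $\mathcal R$.

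Complete Lyapunov functions go back to Conley [3]. Set-oriented methods approximate $\mathcal R$ from outside by means of a cell map [13]. Quadratic programs for candidates were developed in [8, 9, 11]. We now show that, for random data, their multipliers also give an outer approximation in the limit.

Take $Lw=\dot w$, $b=0$ and $\sigma>d/2+2$. As before, $r_0<0$ on $\Gamma$ and $V_0$ is feasible. By [10], if a compact set $\Gamma$ is disjoint from the chain-recurrent set of a smooth flow, there is a smooth Lyapunov function whose orbital derivative is $-1$ on $\Gamma$ and negative off the chain-recurrent set. This provides $V_0$ for the standard choice $r_0=-1$.

We take the random perturbation so small that $r<0$ on $\Gamma$. Then $v$ is a candidate and $Z=\{x\in\overline\Omega:\dot v(x)=0\}$.

By a *limit set* we mean the $\alpha$- or $\omega$-limit set of a half-orbit contained in $\overline\Omega$. For some flows a Lyapunov function can decrease strictly on part of the chain-recurrent set, see [1, Example 2.8]. The following condition excludes this.

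**(C)** *The minimal sets in $\overline\Omega$ are covered by countably many limit sets.*

It holds, for instance, if $\mathcal R$ consists of countably many equilibria, periodic orbits and hyperbolic basic sets, together with orbits connecting them. The next fact is a standard argument in Conley theory.

**Proposition 3.1** *If $w$ is a candidate, then $\dot w=0$ on every limit set. Under (C), $\dot w=0$ on $\mathcal R$.*

PROOF: Along a half-orbit in $\overline\Omega$, the function $w$ is monotone and bounded. So it is constant on the limit set, which is invariant. This proves the first claim.

Assume (C), and let $x\in\mathcal I$ with $\dot w(x)<0$. Only countably many values are taken by $w$ on minimal sets. Choose $c\in(w(\phi_1x),w(x))$ different from all of them, and put $A=\{y\in\mathcal I:w(y)\le c\}$.

For $y\in A$, the set $\omega(y)$ contains a minimal set, so $w(\phi_ty)<c$ for large $t$. By compactness and monotonicity there are $T>0$ and $c'<c$ with $w(\phi_ty)\le c'$ for all $y\in A\cup\{x\}$ and $t\ge T$. For small $\varepsilon$, an $(\varepsilon,T)$-chain in $\mathcal I$ starting at $x$ therefore stays in $A$ after its first step. Since $x\notin A$, we get $x\notin\mathcal R$. $\square$

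We call $\gamma$ *isolated in $Z$* if $W\cap Z=\gamma$ for some open set $W$.

**Theorem 3.2** *In the setting above, let Assumption 2.1 hold and let $\Gamma$ contain a ball $D$. Let $f$ be polynomial, or be constant on $D$. Assume that every equilibrium $p\in\overline\Omega$ lies in $\Omega$ and has an invertible Jacobian $f'(p)$. Let the data be random. Then, almost surely, the following hold for all admissible sequences of collocation sets.*

1. *$S_n\to Z$, and $\liminf_n\mu_n(U)>0$ for every open set $U$ meeting $Z$. In particular, every point of every limit set is a limit of marked points. Under (C), so is every point of $\mathcal R$.*
2. *If $\gamma\subset\Omega$ is an equilibrium or a periodic orbit that is isolated in $Z$, then $\mu_n(U)\to\infty$ for every open set $U$ meeting $\gamma$.*
3. *If $\dot V_0<0$ on $\overline\Omega\setminus\mathcal R$, then $\sup_n\mu_n(A)<\infty$ for every compact $A\subset\overline\Omega\setminus\mathcal R$.*

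PROOF: Since $\dot V_0<0$ on $\Gamma$, no equilibrium or periodic orbit in $\overline\Omega$ meets $\Gamma$. In particular, Assumption 2.2 holds. Theorem 2.10 covers all points of $Z$ except the finitely many equilibria.

*Step 1: equilibria.* Let $p$ be an equilibrium and $w$ a candidate. Letting $t\downarrow0$ in $\dot w(p+ty)/t\le0$ gives $\nabla w(p)\cdot f'(p)y\le0$ for all $y$. Hence $\nabla w(p)=0$. So the functional $F(w)=\partial_1w(p)$ vanishes at $v$ and on $H_0$. It also vanishes on $H_D$.

Let $B$ be a rational ball with $p\in B\subset\Omega\setminus\Gamma$, and put $E=B\setminus\{p\}$. Take $z\in C_c^\infty(B)$ with $\partial_1z(p)=1$. Then $\dot z=0$ outside $E$. By Proposition 2.9, almost surely $v\neq v^E$ for all such $p$ and $B$.

Lemma 2.5 gives $\liminf_n\mu_n(B)>0$, and $\mu_n(B)\to\infty$ if $B\cap Z=\{p\}$. This proves 2 for equilibria. Together with Theorem 2.10, the covering argument in its proof, and Proposition 3.1, it also proves 1.

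*Step 2: periodic orbits.* Consider the rational balls $B\subset\Omega\setminus\Gamma$ that meet exactly one periodic orbit $\gamma\subset\overline\Omega$. For each of them fix $x\in B\cap\gamma$. On a neighborhood of $x$ in $B$, choose flow box coordinates $(s,y)\in\mathbb R\times\mathbb R^{d-1}$, centered at $x$, in which $f=\partial_s$ and $\gamma=\{y=0\}$. Let $\chi$ be a cutoff function supported in this neighborhood and equal to $1$ near $x$. Put
$$
E=B\setminus\gamma,\qquad z=sy_1\chi,\qquad F(w)=\partial_{y_1}\dot w(x).
$$
Then $\dot z=0$ outside $E$ and $F(z)=1$. The functional $F$ is bounded and vanishes on $H_D+H_0$. Also $F(v)=0$, since $\dot v$ attains its maximum $0$ at $x$. By Proposition 2.9, almost surely $v\neq v^E$ for all these balls.

Now let $\gamma$ be isolated in $Z$, and let $U$ meet $\gamma$. All periodic orbits in $\overline\Omega$ lie in $Z$. So $U$ contains one of these balls with $E\cap Z=\emptyset$, and Lemma 2.5 proves 2.

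*Step 3: the upper bound.* Identity (3) with $w=V_0+\varphi$ gives
$$
\int|\dot V_0|\,d\mu_n=\langle v_n,w-v_n\rangle\le\tfrac14\|w\|^2.
$$
This proves 3. $\square$

Thus, under the assumptions of the theorem, almost surely the marked sets converge to $\mathcal R$ if and only if $v$ is complete.

The theorem also bears on the second step of the method in [11], which moves unmarked points into $\Gamma$ and needs them to be non-recurrent. Under (C), for each $\delta>0$ and all large $n$, no point at distance at least $\delta$ from $S_n$ lies in $\mathcal R$. This holds whether or not $v$ is complete.

**Remark 3.3** Any smooth $f$ can be made constant on a ball by changing only the equality constraint. Let $x_0$ be an interior point of $\Gamma$, and put $\tilde f=f+\chi\,(f(x_0)-f)$. Here $0\le\chi\le1$ is a cutoff function supported in $\Gamma$ and equal to $1$ on a ball $D$ around $x_0$. If its support is small, then $\tilde r_0=\nabla V_0\cdot\tilde f$ is negative on $\Gamma$, and $V_0$ is feasible for $\tilde f$ and $\tilde r_0$. By Proposition 3.1, every half-orbit in $\overline\Omega$ of either field eventually avoids $\Gamma$. So $f$ and $\tilde f$ have the same limit sets.

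We turn to the completeness of $v$. It is observed in [11, Corollary 3.4 and Example 3.5] that a small radius can destroy it. Large radii have an obstruction of their own. It comes from the tendency of flat kernels to produce polynomials, which is well known for interpolation [16]. The next theorem does not use Assumptions 2.1 and 2.2, and $\Gamma$ may be a single point.

**Theorem 3.4** *Let $\kappa\in\mathbb N$ with $\kappa<\sigma-d/2$, and assume that no nonconstant polynomial of degree at most $\kappa$ is a candidate. Let $r=r_0$ be feasible, with $r_0=\dot q<0$ on $\Gamma$ for a polynomial $q$ of degree at most $\kappa$. Then, for every sufficiently large $R$,*
$$
\liminf_{n\to\infty}\mu_n(\{\dot q>0\})>0,
$$
*and $Z$ meets the closure of $\{\dot q>0\}$. If $\Gamma$ contains a ball $D$, then for each such $R$ the same holds for all data $r_0+\dot\varphi$ with $\varphi\in H_D$ sufficiently small.*

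PROOF: *Step 1: for $r=r_0$ and large $R$ we have $\|v\|>\|q\|$.* Write $v_R$ for the minimizer, and suppose that $\|v_R\|\le\|q\|$ along a sequence $R\to\infty$.

The norm of $w\in H$ is the least norm of an extension of $w$ in the native space of $\Phi$ on $\mathbb R^d$. That norm is comparable to $\|w(R\,\cdot)\|_{H^\sigma(\mathbb R^d)}$, uniformly in $R$. Let $\chi\in C_c^\infty(\mathbb R^d)$ equal $1$ on a ball centered at $0$ that contains $\Omega$. Extending $q$ by $q\,\chi(\cdot/R)$ gives $\|q\|\le CR^\kappa$. Hence $v_R$ has an extension with $\|v_R(R\,\cdot)\|_{H^\sigma(\mathbb R^d)}\le CR^\kappa$.

Let $0<\theta<\min(1,\sigma-d/2-\kappa)$. By Sobolev embedding and scaling, the derivatives of $v_R$ of order $\kappa$ have $\theta$-Hölder seminorm at most $CR^{-\theta}$. So $v_R-T_R\to0$ in $C^1(\overline\Omega)$, where $T_R$ is the Taylor polynomial of $v_R$ of degree $\kappa$ at $0$.

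The numbers $a_R=\max_{\overline\Omega}|\nabla T_R|$ are bounded away from zero, because $\dot v_R=r_0$ on $\Gamma$. A subsequence of $(T_R-T_R(0))/a_R$ therefore converges to a nonconstant polynomial candidate of degree at most $\kappa$. This is a contradiction.

*Step 2.* Changing the data by $\dot\varphi$ translates the feasible set by $\varphi$, so it changes $\|v\|$ by at most $\|\varphi\|$. Thus $\|v\|>\|q+\varphi\|$ for $\varphi=0$ and for all small $\varphi$. Identity (3) with $w=q+\varphi$ gives
$$
\lim_{n\to\infty}\int\dot q\,d\mu_n=\langle v,v-q-\varphi\rangle\ge\|v\|\,\big(\|v\|-\|q+\varphi\|\big)>0.
$$
Since $\dot q$ is bounded on $\Omega$, the lower bound on the mass follows. The claim about $Z$ follows from Lemma 2.5. $\square$

## 4 Examples

### 4.1 A missed equilibrium

Let $\dot x=-x$ on a ball $\Omega$ centered at $0$. Fix $a\in\Omega\setminus\{0\}$, write $\partial_a=a\cdot\nabla$, and put
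$$
w(x)=\partial_a\Phi(x+a)-\partial_a\Phi(x-a)=\int_{-1}^1\partial_a^2\Phi(x+ta)\,dt.
$$
This function is even, and it is a linear combination of the Riesz representers of $\delta_{\pm a}\circ L$.

Since $\sigma>d/2+2$, we have $\Phi_1\in C^4$. As $R\to\infty$, the Hessian of $R^4w$ converges uniformly on $\overline\Omega$ to a positive multiple of the positive definite matrix
$$
\int(\xi\cdot a)^2\,\xi\xi^T\,\hat\Phi_1(\xi)\,d\xi.
$$
Fix $R$ so large that the Hessian of $w$ is positive definite on $\overline\Omega$. Then $\dot w<0$ away from $0$.

Let $\Gamma\subset\Omega\setminus\{0\}$ contain $\pm a$, let $r_0=\dot w$, and include $\pm a$ in every $X_\Gamma^n$. The function $w$ has minimal norm subject to the two equations at $\pm a$, and it satisfies all other constraints. Hence $v_n=v=w$, and
$$
S_n=\emptyset\ \text{ for all }n,\qquad\text{although}\qquad Z=\mathcal R=\{0\}.
$$
So the test can miss an attractor even when $v$ is complete. For $\Gamma=\{\pm a\}$, a multiple of $w$ gives the same conclusion with $r\equiv-1$.

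Now let $\Gamma$ contain a ball, let Assumption 2.1 hold, and add a small random perturbation. The new minimizer is within $2\|\varphi\|$ of $w$ in $H$, and hence is close to $w$ in $C^2$. It is therefore strictly convex, and its gradient vanishes at $0$. So still $Z=\{0\}$. By Theorem 3.2, almost surely $S_n\to\{0\}$ and $\mu_n(\Omega)\to\infty$.

### 4.2 Spurious points for all large radii

With $\rho^2=x^2+y^2$ and $0<\varepsilon<1$, consider the damped Duffing system
$$
\begin{pmatrix}\dot x\\ \dot y\end{pmatrix}=\begin{pmatrix}y\\-x-x^3\end{pmatrix}-\varepsilon(1+\rho^4)\begin{pmatrix}x\\y\end{pmatrix}\qquad\text{on }\Omega=\{\rho^2<4/\varepsilon\}.
$$
The energy $W=\rho^2/2+x^4/4$ satisfies $\dot W=-\varepsilon(1+\rho^4)(\rho^2+x^4)$. So the origin is a globally attracting hyperbolic focus, and $\mathcal R=\{0\}$.

For small $\varepsilon$, no nonconstant polynomial of degree at most $2$ is a candidate. Otherwise we normalize such polynomials and let $\varepsilon\to0$. This gives a nonconstant polynomial $p$ of degree at most $2$ with
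$$yp_x-(x+x^3)p_y\le0\quad\text{on the unit disc}.$$
The undamped orbits near $0$ are periodic, so equality holds near $0$, and hence identically. The terms of degree at least $3$ give $p_y=0$, and then $p_x=0$. This is a contradiction.

Fix such an $\varepsilon$, and let $\Gamma=\{(1,0)\}$ and $r=-1$. A multiple of $W$ is feasible. The polynomial $q=\rho^2/(4\varepsilon)$ satisfies
$$
2\varepsilon\dot q=-x^3y-\varepsilon(1+\rho^4)\rho^2.
$$
Thus $\dot q(1,0)=-1$, and $\dot q>0$ implies $\varepsilon<\rho^2<1/\varepsilon$.

Theorem 3.4 applies with $\kappa=2$. For every sufficiently large radius, the annulus $\varepsilon\le\rho^2\le1/\varepsilon$ meets $Z$ and carries multiplier mass bounded away from zero as $n\to\infty$. The annulus lies inside $\Omega$ and contains no chain-recurrent point, so $v$ is not complete. This holds in particular for the kernel $\psi_{4,2}$ used in [11].

The same happens for random data. Let $\Gamma$ be a small closed disc around $(1,0)$ and let $r_0=\dot q$. Choose a smooth $g\le0$ that equals $\dot q$ on $\Gamma$ and vanishes near $0$. Then $V_0=-\int_0^\infty g\circ\phi_t\,dt$ is smooth and feasible. By the last part of Theorem 3.4, for each large radius, sufficiently small perturbations of the data do not remove the spurious points.

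## 5 Conclusions

For the kernels and systems of Theorem 3.2, a small random change of the equality data almost surely makes the marked points converge to the zero set of $\dot v$. The test then misses no limit set, and under (C) no chain-recurrent point. It can still mark non-recurrent points, and a large support radius does not always prevent this. If $\dot V_0<0$ off $\mathcal R$, the size of the multipliers separates such points from the equilibria and periodic orbits that are isolated in $Z$.

The convergence theorem does not cover Wendland kernels in odd dimensions or with small support radius, nor sets $\Gamma$ without interior. The proof also gives no bound on the number of collocation points needed before a given recurrent point is detected.
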